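# Distribution-Free Matrix Prediction for Arbitrary Hidden Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a distribution-free prediction set for a matrix entry can come to being valid conditionally on both its row and its column. For an exchangeable $n\times n$ matrix with non-ignorable missing entries, we require coverage on every pair of unobserved node groups of expected size at least $n\delta$. In regression, the analogous requirement forces conservative sets even at a fixed $\delta$. For matrices, it is asymptotically free once $n\delta\gg\log n$. At $n\delta\sim c\log n$, we find the exact optimal length for every measurable graphon, and attain it with a single method that is valid in finite samples. A polynomial-time method attains the oracle length when $n\delta\gg\sqrt n$. When $n\delta\ll\sqrt n$, the planted clique hypothesis implies that, on any fully supported distribution, no efficient valid method does better than ignoring the data.

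## 1 Introduction

### 1.1 Problem set up

Let $A$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. We ignore its diagonal and index its entries by the $N=\binom n2$ pairs $e=\{i,j\}$. Write $\lambda$ for Lebesgue measure on $[0,1]$, and fix $\alpha\in(0,1)$.

**Assumption 1 (Exchangeable matrix).** There are unobserved $\xi_1,\dots,\xi_n\overset{\rm iid}\sim\lambda$. Given these, the $A_{ij}$ are independent with laws $f(\xi_i,\xi_j;\cdot)$, where the graphon $f$ is any symmetric measurable kernel.

By the Aldous–Hoover theorem, every infinitely exchangeable symmetric array is a mixture of such models.

A mask $M$ hides some entries. Put $X_e=A_e$ if $M_e=0$ and $X_e=*$ if $M_e=1$, so that $X_e\in\mathcal X:=[0,1]\cup\{*\}$. The mask may depend on $A$ and $\xi$ in any way, but it may not depend on which entry we are asked to predict.

**Assumption 2 (The query).** The query $(i_0,j_0)$ is a uniformly random ordered pair of distinct nodes, independent of $(\xi,A,M)$.

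If $(\xi,A,M)$ is jointly exchangeable, random relabelling reduces any fixed query to this case. A *method* sees $e_0=\{i_0,j_0\}$ and $(X_e)_{e\ne e_0}$, may randomize, and outputs a set $C\subseteq[0,1]$.

**Definition 1.1 (Hidden-group validity).** A method is *$\delta$-valid* if
$$\mathbb P\big(A_{e_0}\in C\mid \xi_{i_0}\in S,\ \xi_{j_0}\in T\big)\ge1-\alpha$$
for every $f$, every missing mechanism, and all measurable $S,T\subseteq[0,1]$ with $\lambda(S),\lambda(T)\ge\delta$.

Any unrecorded attribute of the nodes can be absorbed into $\xi$. The guarantee therefore protects groups that nobody has named or observed. We ask how small the expected length $\mathbb E\lambda(C)$ can be as $\delta=\delta_n\to0$.

### 1.2 Conditional coverage in the classical setting

In regression, coverage conditional on a continuous covariate cannot be achieved by informative sets (Vovk, 2012; Lei and Wasserman, 2014). Barber et al. (2021) considered the relaxation to all covariate sets of probability at least $\delta$. They showed that one can do essentially no better than marginal coverage at level $1-\alpha\delta$, however large the sample. Positive results restrict the groups to a class of limited complexity, defined through observed covariates (Barber et al., 2021; Gibbs et al., 2025).

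### 1.3 The matrix setting

Definition 1.1 appears even more demanding. The rectangles $S\times T$ have infinite VC dimension, and membership in them is never observed.

However, two groups of $k$ nodes share about $k^2$ entries, while there are at most $n^{2k}$ ways to choose the groups. When $k\gg\log n$, a poorly covered pair of groups leaves a block of errors that chance cannot explain. One can then hope to find such blocks and repair them. Finding them resembles finding a planted clique, which suggests a second threshold at $k\approx\sqrt n$.

### 1.4 Related work

Shao and Zhang (2023) formulated distribution-free matrix prediction and distinguished marginal, row-conditional and row-column-conditional validity. They achieved the second and noted that the third is unattainable.

Gui et al. (2023) and Liang et al. (2024) treat a fixed matrix with randomly sampled entries. Lunde et al. (2026) prove finite-sample validity under exchangeable masks, and asymptotic validity conditional on a fitted value. Shen and Yu (2026) obtain near-conditional coverage under group symmetries, for a specified class of functions of the observed data. None of these guarantees covers arbitrary latent groups of both endpoints. Prediction sets that are robust over a divergence ball were studied by Cauchois et al. (2024). A Kullback–Leibler (KL) ball also arises in Section 4, where its radius is a consequence of Definition 1.1.

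Our proofs use several ideas from elsewhere.

- Condition (1) below is modelled on the formula of Doležal, Hladký and Máthé (2017) for the clique number of a graphon sample. We also use their device of replacing sample points by small intervals.
- The truncated second moment method for planted subgraphs appears in Butucea and Ingster (2013), Arias-Castro and Verzelen (2014) and Bogerd et al. (2021).
- Reductions from planted clique to statistical problems follow Berthet and Rigollet (2013), Hajek et al. (2015) and Brennan et al. (2018).
- Our selection step is the exponential mechanism (McSherry and Talwar, 2007). Stable selection among conformal sets was studied by Hegazy et al. (2025).

### 1.5 Our contributions

First, we find the optimal asymptotic length of a $\delta$-valid method at every graphon, with no smoothness, rank or density assumption. It is the value $L_c$ of a convex program, where $c=\lim n\delta/\log n\in(0,\infty]$.

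Second, we give two algorithms. Both are $\delta$-valid and row-conditionally valid in finite samples. The first attains $L_c$. The second runs in polynomial time and is optimal when $n\delta\gg\sqrt n$.

Third, we show that $\sqrt n$ is the computational threshold, assuming hardness of planted clique.

| Group size $n\delta$ | Best length | Best length in polynomial time |
|---|---|---|
| $n\delta\ll\log n$ | $\ge L_0$ | $\ge L_0$ |
| $n\delta\sim c\log n$ | $L_c$ | $\ge L_0$ † |
| $\log n\ll n\delta\ll\sqrt n$ | $L_\infty$ | $\ge L_0$ † |
| $\sqrt n\ll n\delta\ll n$ | $L_\infty$ | $L_\infty$ |

Here $L_\infty$ is the oracle length. For fully supported entries, $L_0=1-\alpha$, which is attainable without data. Only the entries marked † rest on a complexity hypothesis.

## 2 Understanding the problem

### 2.1 Validity versus efficiency

Taking $\delta=1$ gives marginal validity. Requiring $\delta$-validity for all $\delta>0$ gives row-column-conditional validity at almost every pair of latent positions. Definition 1.1 thus interpolates between the weakest and the strongest notions of Shao and Zhang (2023).

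Validity is required under all graphons and all masks. Length is evaluated at an *instance*, that is, a symmetric measurable family $P=(P_{uv})$ of laws on $\mathcal X$. Under $P$, the $X_e$ are independent given $\xi$, with laws $P_e:=P_{\xi_i\xi_j}$. Missingness may depend on the latent positions and on the missing value itself. Methods do not know $P$.

Write $\nu t=\int t\,d\nu$. A *test* is a measurable function $t:\mathcal X\to[0,1]$ with $t(y)\le t(*)$ for all $y$. We read $t(y)$ as the probability of excluding $y$, so the expected length is $1-\lambda t$. The condition at $*$ says that a missing entry is charged for the worst value it could conceal.

A *profile* is a symmetric, jointly measurable family of tests $\varphi=(\varphi_{uv})$. Its length is
$$\operatorname{len}(\varphi)=\iint(1-\lambda\varphi_{uv})\,du\,dv .$$

### 2.2 Three benchmark lengths

A valid method must protect any group that could be present without leaving a trace in the data. Think of a community with about $\mu(R)\log n$ members whose latent positions lie in $R$, and whose internal entries follow $Q$ instead of $P$.

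**Definition 2.1 (Invisible community).** Let $\mu$ be a measure on $[0,1]$ with bounded density. Let $Q=(Q_{uv})$ be a symmetric family of laws such that $\log(dQ_{uv}/dP_{uv})$ is jointly measurable and bounded. The pair $(\mu,Q)$ is *invisible* if
$$\frac12\iint_{R\times R}\mathrm{KL}(Q_{uv}\|P_{uv})\,d\mu\,d\mu\le\mu(R)\quad\text{for all measurable }R.\tag{1}$$

Locating a member costs $\log n$ nats. Condition (1) says that no part of the community supplies more evidence than it costs to locate.

**Definition 2.2 (Feasibility).** For $0<c<\infty$, a profile $\varphi$ is *$c$-feasible* if
$$\iint_{S\times T}Q_{uv}\varphi_{uv}\,d\mu\,d\mu\le\alpha\,\mu(S)\mu(T)\tag{2}$$
whenever $(\mu,Q)$ is invisible and $\mu(S),\mu(T)\ge c$. It is *$\infty$-feasible* if $P_{uv}\varphi_{uv}\le\alpha$ for almost every $(u,v)$. For $0<c\le\infty$, set
$$L_c(P)=\inf\{\operatorname{len}(\varphi):\varphi\text{ is }c\text{-feasible}\}.$$

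Thus $L_\infty(P)$ is the length needed for row-column-conditional validity by an oracle who knows $P$, $\xi_{i_0}$ and $\xi_{j_0}$, but not the values behind the mask.

The remaining benchmark is
$$L_0(P)=(1-\alpha)\iint\sigma(P_{uv})\,du\,dv .$$
Here $\sigma(\nu)=1$ if $\nu(\{*\})>0$. Otherwise, $\sigma(\nu)$ is the measure of the set on which the absolutely continuous part of $\nu$ has positive density. If every entry has a positive density or a positive chance of being missing, then $L_0=1-\alpha$. This is the length obtained by outputting $\emptyset$ with probability $\alpha$ and $[0,1]$ otherwise.

## 3 Our method and theoretical justifications

All proofs are in the Supplemental Material.

### 3.1 General framework

We identify arrays indexed by pairs with symmetric matrices having zero diagonal. The norm $\|\cdot\|_1$ sums over pairs. We write $\Phi[e\leftarrow a]$ for $\Phi$ with entry $e$ replaced by $a$.

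Ordinary conformal prediction limits the total mass of the matrix of errors. We instead force that matrix into a compact convex set $\mathcal K\subseteq[0,1]^N$ whose members have no dense blocks. Fix a map $\Pi$ into $\mathcal K$ satisfying
$$D(\Phi):=\|\Phi-\Pi(\Phi)\|_1\le\min_{H\in\mathcal K}\|\Phi-H\|_1+1 .$$
The procedure has four steps.

**Step 1: candidate rules.** Let $\Theta$ be a finite set. Each $\theta\in\Theta$ has a fixed positive integer resolution $m=m_\theta\le n^{1/5}$. It assigns to every pair a test $t^\theta_e$ with values in $G_m=\{0,1/m,\dots,1\}$. The tests may use the data only through an independently drawn set $\mathcal T$ of training pairs, and $t_e^\theta\equiv0$ for $e\in\mathcal T$. If $e_0\in\mathcal T$, output $[0,1]$ at once.

**Step 2: decoys.** Independently for each $m$ and $e$, declare $e$ an *$m$-decoy* with probability $1/m$, and give it a value drawn uniformly from $G_m$. Let $\Phi^\theta_e$ be this value if $e$ is an $m_\theta$-decoy, and let $\Phi_e^\theta=t^\theta_e(X_e)$ otherwise.

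**Step 3: selection.** Define
$$\operatorname{cost}(\theta)=\frac1N\sum_e(1-\lambda t^\theta_e)+\frac1{m_\theta}+\frac{2m_\theta^2}{N}D(\Phi^\theta),\qquad w_\theta\propto\exp\{-n^{3/2}\operatorname{cost}(\theta)\}.$$
Let $w^e$ be the probability vector obtained in the same way from the arrays $\Phi^\theta[e\leftarrow0]$. Draw $\theta\sim w^{e_0}$. This does not require $X_{e_0}$.

**Step 4: output.** If $e_0$ is an $m_\theta$-decoy, output $[0,1]$. Otherwise draw $U\sim\lambda$ and output
$$C=\big\{y:U\ge\min\{\psi(y),\psi(*)\}\big\},\qquad\text{where }\ \psi(x)=\Pi\big(\Phi^\theta[e_0\leftarrow t^\theta_{e_0}(x)]\big)_{e_0}.$$

**Remark 3.1.** The length of $C$ depends on how $\Pi$ treats candidate values that may never occur in the data. Decoys make every test value occur. The observable repair cost $D$ then controls the length.

**Theorem 3.1.** Put $\Delta=8n^{19/10}/N$, so that $\Delta\to0$, and put $H=\sum_\theta w_\theta\Pi(\Phi^\theta)\in\mathcal K$.

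(a) Given $(\xi,A,M)$, $\mathcal T$, the decoys and $e_0=e$, the probability that $A_e\notin C$ is at most $\exp(\Delta)H_e$.

(b) We have $\ \mathbb E\lambda(C)\le\exp(\Delta)\big\{\mathbb E\min_\theta\operatorname{cost}(\theta)+n^{-3/2}\log|\Theta|\big\}$.

### 3.2 Two algorithms

Write $H(I,J)=\sum_{i\in I,j\in J}H_{ij}$. Let $\mathcal R(a)$ be the set of $H\in[0,1]^N$ whose row sums are all at most $a(n-1)$.

#### 3.2.1 Algorithm 1: All block rules + scan constraints

Suppose $k:=\lfloor n\delta\rfloor\ge1$. Set $\alpha_n=\alpha\exp(-\Delta)(1-1/n)(1+k^{-1/2})^{-2}$ and
$$\mathcal K=\{H\in\mathcal R(\alpha_n):H(I,J)\le\alpha_nk^2\text{ whenever }|I|=|J|=k\}.$$

Take $\mathcal T=\emptyset$. Let $d$ be the largest power of two not exceeding $n^{1/5}$. Partition $\mathcal X$ into $d$ equal intervals and the cell $\{*\}$. A rule consists of a resolution $m\le n^{1/5}$, labels $z\in[d]^n$, and a symmetric $d\times d$ table $\tau$ of $G_m$-valued tests that are constant on cells. It sets $t_{ij}=\tau_{z_iz_j}$. Let $\Theta$ contain all such rules, so that $\log|\Theta|=O(n\log n)$.

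**Theorem 3.2.** Algorithm 1 is $\delta$-valid for every $n$. It also has coverage at least $1-\alpha$ conditionally on $\xi_{i_0}$, and conditionally on $\xi_{j_0}$. If $n\delta_n/\log n\to c\in(0,\infty]$, then for every instance $P$,
$$\limsup_n\mathbb E_P\lambda(C)\le L_c(P).$$

#### 3.2.2 Algorithm 2: SVD + a spectral constraint

Set $\alpha_n=\alpha\exp(-\Delta)-3\sqrt n/\{(n-1)\delta\}$ and
$$\mathcal K=\{H\in\mathcal R(\alpha_n):\|H-F\|_{\rm op}\le3\sqrt n\text{ for some }F\in[0,\alpha_n]^N\}.$$
There is one rule for each power of two $m\in(4/\alpha,n^{1/5}]$. If there is no such $m$, or if $\alpha_n<\alpha/2$, output $[0,1]$.

Include each pair in $\mathcal T$ independently with probability $1/\log n$. Rule $m$ partitions $\mathcal X$ into $m$ equal intervals and $\{*\}$, and is fitted as follows.

1. For each cell $b$, form $Y^b_e=(\log n)\mathbf 1\{e\in\mathcal T,X_e\in b\}$. Keep the $\lceil n^{1/3}\rceil$ eigenvalues of $Y^b$ that are largest in absolute value, and clip the resulting entries to $[0,1]$. Call the result $\hat p^{\,b}$. This is a variant of the estimator of Chatterjee (2015).
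2. For $e\notin\mathcal T$, maximize $\lambda t$ over tests that are constant on cells and satisfy $\sum_b\hat p^{\,b}_e\,t(b)\le\alpha-3/m$. Round the maximizer down to $G_m$ to obtain $t_e$.

**Theorem 3.3.** Algorithm 2 runs in polynomial time and has all the validity properties in Theorem 3.2. If $\sqrt n\,\delta_n\to\infty$, then for every instance $P$,
$$\limsup_n\mathbb E_P\lambda(C)\le L_\infty(P).$$

### 3.3 Fundamental limits

Both limits hold at each individual instance, even for a method designed with that instance in mind.

**Theorem 3.4 (Statistical limit).** Let $\delta_n\to0$ and $n\delta_n/\log n\to c\in[0,\infty]$. For every sequence of $\delta_n$-valid methods and every instance $P$,
$$\liminf_n\mathbb E_P\lambda(C)\ge L_c(P).$$
In particular, for $c>0$, Algorithm 1 is asymptotically optimal at all instances simultaneously.

Call a sequence of methods *efficient* if polynomial-size circuits decide whether $y\in C$. Their inputs are the query, the visible part of the mask, random bits, and polynomially many binary digits of $y$ and of the observed entries. This includes randomized polynomial-time algorithms.

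We use the planted clique hypothesis in its non-uniform form, for all constant edge densities.

**Hypothesis PC.** Fix $p\in(0,1)$. Along any sequence with $n\to\infty$ and $K=o(\sqrt n)$, polynomial-size circuits have vanishing advantage in distinguishing $G(n,p)$ from $G(n,p)$ with a clique added on $K$ uniformly chosen vertices.

**Theorem 3.5 (Computational limit).** Assume Hypothesis PC, and let $\sqrt n\,\delta_n\to0$. For every efficient sequence of $\delta_n$-valid methods and every instance $P$,
$$\liminf_n\mathbb E_P\lambda(C)\ge L_0(P).$$

## 4 Examples

For additive noise, the program defining $L_c$ reduces to a problem about a single entry. For a law $\nu$ on $\mathcal X$, put
$$\rho(r;\nu,t)=\sup\{\nu't:\mathrm{KL}(\nu'\|\nu)\le r\},\qquad \ell_r(\nu)=\inf\{1-\lambda t:\ t\text{ a test},\ \rho(r;\nu,t)\le\alpha\}.$$

**Proposition 4.1.** Suppose that each entry is missing with the same probability, and is otherwise observed as $g(\xi_i,\xi_j)+\varepsilon_{ij}\in[0,1)$. Here $g$ is any symmetric measurable function and the noise is i.i.d. Let $\nu$ be any one of the laws $P_{uv}$. Then
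$$L_c(P)=\ell_{2/c}(\nu)\qquad\text{for }0<c\le\infty .$$

Protecting all hidden groups of size $c\log n$ therefore costs exactly as much as protecting one entry against a KL perturbation of radius $2/c$.

**Example 1 (Continuous noise).** Suppose nothing is missing and $\nu$ has a density $h$ with $\lambda\{h=a\}=0$ for all $a>0$. Truncated Gaussian noise is one case.

By the Neyman–Pearson lemma, the almost everywhere unique optimizer for $\ell_0$ is an indicator $t=\mathbf 1\{h<a\}$ with $\nu t=\alpha$. This test has $\rho(r;\nu,t)>\alpha$ for every $r>0$. The infimum $\ell_r$ is attained, by weak-* compactness. Hence $L_c>L_\infty$ for every finite $c$. For $\delta_n\to0$, the oracle length is therefore attainable **if and only if** $n\delta_n/\log n\to\infty$.

**Example 2 (Missing entries or outliers).** Let $X_{ij}=g(\xi_i,\xi_j)$, except that with probability $\pi\in(0,1)$ the entry is missing. Let $q_c$ be the largest $q\in[\pi,1]$ with $\mathrm{kl}(q\|\pi)\le2/c$, where $\mathrm{kl}$ is the Bernoulli divergence. Then
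$$L_c=(1-\alpha/q_c)_+,\qquad L_0=1-\alpha .$$

Indeed, raising the missing probability to $q_c$ stays within the KL ball and forces $\lambda t\le\alpha/q_c$. Conversely, the test equal to $0$ at $g(u,v)$ and to $\min(1,\alpha/q_c)$ elsewhere is feasible. The same argument gives the same formulas if the affected entries are replaced by uniform outliers instead.

At $c=\infty$, the length is positive exactly when $\pi>\alpha$. This is the proportion that appears in the fundamental limit theorem of Shao and Zhang (2023). At finite $c$, the critical proportion drops to the root $\pi<\alpha$ of $\mathrm{kl}(\alpha\|\pi)=2/c$.

For $\alpha=0.1$ and $\pi=0.01$, the optimal length is $0.9$ for $c\le0.43$ and zero for $c\ge13.9$. Under Hypothesis PC, efficient methods remain at length $0.9$ throughout $n\delta=o(\sqrt n)$.

## 5 Discussion

The obstacle to row-column-conditional validity comes from groups of logarithmic size. All substantially larger groups can be protected at no asymptotic cost, although doing so efficiently requires groups larger than $\sqrt n$ if planted clique is hard.

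Our results have three limitations. First, the coverage guarantees hold in finite samples, but the length guarantees are asymptotic at each fixed instance. The algorithms are tuned for the proofs and are not practical as stated. Their outputs are randomized and need not be intervals.

Second, when $L_0<1-\alpha$ we have not shown that $L_0$ is attained.

Third, Shao and Zhang (2023) also allow the mask to depend on the query. Our lower bounds apply to that setting automatically. At instances without missing entries our upper bounds do too: output $[0,1]$ whenever an entry other than the query is missing. The optimal length under query-dependent masks, at instances that do have missing entries, is not determined here.

# Supplemental Material

We write "whp" for "with probability tending to one". Besides textbook tools, we use two published results.

**(F1)** (Bandeira and van Handel, 2016.) Consider a symmetric $n\times n$ matrix with zero diagonal whose upper entries are independent and centered, each ranging in an interval of length one. Its operator norm is at most $3\sqrt n$ whp, uniformly over such laws.

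**(F2)** (Lovász, 2012, Lemma 10.16.) Let $h$ be a bounded symmetric measurable function on an atomless standard probability space. The weighted graph $(h(u_i,u_j))_{i\ne j}$ on $K$ i.i.d. points converges to $h$ in cut distance, in probability, as $K\to\infty$.

## A Feasible profiles produce no dense blocks

For a profile $\varphi$, write $\rho_{uv}(r)=\rho(r;P_{uv},\varphi_{uv})$. A subscript $e=\{i,j\}$ means evaluation at $(\xi_i,\xi_j)$. Given $I,J\subseteq[n]$, let $n_e\in\{0,1,2\}$ count the orderings of $e$ that lie in $I\times J$.

**Lemma A.1.** The function $r\mapsto\rho(r;\nu,t)$ is nondecreasing and concave, and so is continuous on $(0,\infty)$. The supremum defining it may be restricted to the tilted laws $d\nu^\beta\propto\exp(\beta t)\,d\nu$ with rational $\beta\ge0$.

*Proof.* Concavity follows from convexity of KL. The last claim is clear for $r=0$, so let $r>0$. If $\mathrm{KL}(\nu'\|\nu)\le r$ and $\beta>0$, the Gibbs variational principle gives
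$$\nu't\le\nu^\beta t+\{r-\mathrm{KL}(\nu^\beta\|\nu)\}/\beta .$$
The divergence on the right is continuous and nondecreasing in $\beta$, and vanishes at $\beta=0$. Let rational $\beta$ increase to the first point at which it equals $r$, or to infinity if there is none. ∎

**Lemma A.2.** Let $\varphi$ be $c$-feasible with $0<c<\infty$. Fix $1\le k\le n$ and put $\Lambda=k/c$. Almost surely, the following holds for all $I,J$ of size $k$. If numbers $r_e\ge0$ satisfy
$$\sum_{e\subseteq R}r_e\le\Lambda|R|\quad\text{for all }R\subseteq I\cup J,\tag{3}$$
then $\sum_en_e\rho_e(r_e)\le\alpha k^2$.

In particular, $\rho_{uv}(2/c)\le\alpha$ almost everywhere, and so $\varphi$ is $\infty$-feasible.

*Proof.* By Lemma A.1, $(u,v)\mapsto\rho_{uv}(r)$ is measurable. Almost surely, the $\xi_i$ are distinct interior points, and each $(\xi_i,\xi_j)$ with $i\ne j$ is a Lebesgue point of this function for every rational $r$. By continuity it suffices to treat rational $r_e$.

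For $i\in I\cup J$, take disjoint intervals $O_i$ of equal length centered at $\xi_i$. Let $\mu$ spread mass $1/\Lambda$ uniformly on each.

On $O_i\times O_j$ with $i\ne j$, define $Q_{uv}$ as follows. Fix a finite list of rational tilts that contains $0$. Among those with divergence at most $r_{ij}$ from $P_{uv}$, choose the first that maximizes the mean of $\varphi_{uv}$. Elsewhere put $Q=P$. This $Q$ is symmetric and has a measurable, bounded log-density.

For measurable $R'\subseteq[0,1]$, put $x_i=\Lambda\mu(R'\cap O_i)\in[0,1]$. Average (3) over a random $R$ that contains each $i$ independently with probability $x_i$. This gives
$$\frac12\iint_{R'\times R'}\mathrm{KL}(Q_{uv}\|P_{uv})\,d\mu\,d\mu\le\Lambda^{-2}\sum_{\{i,j\}}r_{ij}x_ix_j\le\Lambda^{-1}\sum_ix_i=\mu(R').$$
So $(\mu,Q)$ is invisible.

The sets $S=\bigcup_{i\in I}O_i$ and $T=\bigcup_{j\in J}O_j$ have $\mu$-mass $c$. Apply (2). Let the list exhaust the nonnegative rationals, using monotone convergence and Lemma A.1, and then shrink the intervals. We obtain $\Lambda^{-2}\sum_en_e\rho_e(r_e)\le\alpha c^2$, as claimed.

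For the last statement, take $k=1$, $I=\{1\}$, $J=\{2\}$ and $r_{12}=2/c$. ∎

**Lemma A.3.** Let $k/\log n\to c\in(0,\infty]$ and let $\varphi$ be $c$-feasible. Then, under $P$,
$$\max_{|I|=|J|=k}\ k^{-2}\sum_en_e\varphi_e(X_e)\le\alpha+o_{\mathbb P}(1).$$

*Proof.* Condition on $\xi$. If $c=\infty$, Hoeffding's inequality and a union bound show that the maximum exceeds $\alpha+\gamma$ with probability at most $n^{2k}\exp(-\gamma^2k^2)\to0$.

Now let $c<\infty$. We use duality to assign a price to each node. A union bound over the prices then costs only $O(\log\log n)$ nats per node.

*Step 1: node prices.* Fix $I,J$ and put $V=I\cup J$. Lemma A.2 bounds the value of a concave program whose constraints (3) hold strictly at $r=0$ for all nonempty $R$. By Lagrange duality there are multipliers $y_R\ge0$ with
$$\Lambda\sum_Ry_R|R|+\sum_{e\subseteq V}\sup_{r\ge0}\Big\{n_e\rho_e(r)-r\sum_{R\supseteq e}y_R\Big\}\le\alpha k^2 .$$

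Let $s_i$ be the least positive multiple of $1/k$ that is at least $\sum_{R\ni i}y_R$. Put $s_{ij}=\min(s_i,s_j)$, so that $s_e\ge\sum_{R\supseteq e}y_R$. The Gibbs variational principle gives
$$\sup_{r\ge0}\{n_e\rho_e(r)-s_er\}=s_e\zeta_e,\qquad\text{where }\ \zeta_e:=\log P_e\exp(n_e\varphi_e/s_e)\ge0 .$$
Since $|V|\le2k$, it follows that
$$\Lambda\sum_{i\in V}s_i+\sum_{e\subseteq V}s_e\zeta_e\le\alpha k^2+2\Lambda.\tag{4}$$
In particular $s_i\le\alpha ck+2$. The label $(s_i,\mathbf 1\{i\in I\},\mathbf 1\{i\in J\})$ therefore lies in a fixed set of size $\Omega=O(k^2)$.

*Step 2: a union bound.* Put $Z_e=n_e\varphi_e(X_e)/s_e-\zeta_e$. This variable is determined by $X_e$ and the labels of the two endpoints of $e$. For fixed labels, the $Z_e$ are independent and $\mathbb E\exp(Z_e)=1$.

Let $\Lambda'=\log(n\Omega k)$, so that $\Lambda'/\Lambda\to1$. There are at most $(n\Omega)^j$ labelled sets of $j$ nodes. By Markov's inequality, outside an event of probability at most $\sum_{j\ge1}k^{-j}\to0$, every labelled set $R\subseteq[n]$ satisfies
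$$\sum_{e\subseteq R}Z_e\le\Lambda'|R| .$$

*Step 3: level sets.* Apply this inequality to the level sets of the prices. Because $s_{ij}=\min(s_i,s_j)$,
$$\sum_{e\subseteq V}s_eZ_e=\int_0^\infty\sum_{e\subseteq\{i\in V:\,s_i>x\}}Z_e\,dx\le\Lambda'\sum_{i\in V}s_i .$$
Add $\sum_es_e\zeta_e$ to both sides and use (4). Simultaneously for all $I,J$, we get
$$\sum_en_e\varphi_e(X_e)\le\max(1,\Lambda'/\Lambda)(\alpha k^2+2\Lambda)=(\alpha+o(1))k^2.\qquad∎$$

## B Proofs of the upper bounds

### B.1 Proof of Theorem 3.1

Changing one entry of $\Phi$ changes its $\ell_1$ distance to $\mathcal K$ by at most $1$, and hence changes $D(\Phi)$ by at most $2$. Each cost therefore changes by at most $4n^{2/5}/N$. Consequently
$$w^e_\theta\le\exp(\Delta)\,w_\theta\quad\text{for all }e,\theta.\tag{5}$$

(a) Given $\theta$, no error occurs if $e$ is a training pair or an $m_\theta$-decoy. Otherwise, since $X_e\in\{A_e,*\}$, the error probability is
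$$\min\{\psi(A_e),\psi(*)\}\le\psi(X_e)=\Pi(\Phi^\theta)_e .$$
Average over $\theta\sim w^e$ and use (5). Convexity gives $H\in\mathcal K$.

(b) Write $m=m_\theta$ and
$$\Gamma^\theta_e=\sum_{a\in G_m}\big|a-\Pi(\Phi^\theta[e\leftarrow a])_e\big| .$$
Since $t_e^\theta(*)\ge t_e^\theta(y)$, both $\psi(y)$ and $\psi(*)$ are at least $t^\theta_e(y)-\Gamma^\theta_e$. Given $e_0=e$ and $\theta$, the length averaged over $U$ is therefore at most
$$1-\lambda t^\theta_e+\mathbf 1\{e\text{ is an }m\text{-decoy}\}+\Gamma^\theta_e .$$
This also holds for $e\in\mathcal T$, where $t^\theta_e\equiv0$.

None of $w^e$, $t_e^\theta$ and $\Gamma^\theta_e$ depends on the decoy variables at $e$. Average over those variables alone. The indicator has mean $1/m$. Each $a\in G_m$ is installed as a decoy value with probability $1/\{m(m+1)\}\ge1/(2m^2)$, so $|\Phi^\theta_e-\Pi(\Phi^\theta)_e|$ has mean at least $\Gamma^\theta_e/(2m^2)$. Hence
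$$\mathbb E\lambda(C)\le\frac1N\sum_e\mathbb E\sum_\theta w^e_\theta\Big\{1-\lambda t^\theta_e+\frac1{m_\theta}+2m_\theta^2\big|\Phi^\theta_e-\Pi(\Phi^\theta)_e\big|\Big\}.$$

By (5), the right side is at most $\exp(\Delta)\,\mathbb E\sum_\theta w_\theta\operatorname{cost}(\theta)$. Finally, $w$ minimizes mean cost minus $n^{-3/2}$ times entropy. Its mean cost is thus at most $\min_\theta\operatorname{cost}(\theta)+n^{-3/2}\log|\Theta|$. ∎

We record a consequence. Put $I=\{i:\xi_i\in S\}$ and $J=\{j:\xi_j\in T\}$. By Assumption 2 and part (a),
$$\mathbb P(A_{e_0}\notin C,\ \xi_{i_0}\in S,\ \xi_{j_0}\in T)\le\frac{\exp(\Delta)\,\mathbb EH(I,J)}{n(n-1)}.\tag{6}$$
In both algorithms, $H\in\mathcal R(\alpha_n)$ and $\exp(\Delta)\alpha_n\le\alpha$. For $T=[0,1]$, the right side of (6) is therefore at most $\alpha\lambda(S)$, whatever $S$ is. This proves row-conditional validity. The column case is symmetric.

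### B.2 Proof of Theorem 3.2

*Validity.* Enlarge $I$ and $J$ to size $k$ if necessary, and average the scan constraints over their $k$-subsets. This gives
$$H(I,J)\le\alpha_n(|I|\vee k)(|J|\vee k).$$
The variable $|I|$ is binomial with mean $n\lambda(S)\ge k$. So $|I|\vee k\le n\lambda(S)+\big||I|-n\lambda(S)\big|$, and the $L^2$ norm of the right side is at most $n\lambda(S)(1+k^{-1/2})$. The same holds for $J$. By Cauchy–Schwarz and the choice of $\alpha_n$, the right side of (6) is at most $\alpha\lambda(S)\lambda(T)$.

*Length.* Fix a $c$-feasible $\varphi$ and $\gamma\in(0,\alpha/3)$. The probability that some $k\times k$ block contains at least $\gamma k^2$ pairs that are $m$-decoys is at most $n^{2k}2^{k^2}m^{-\gamma k^2}$. Since $\log n=O(k)$, we can fix $m\ge1/\gamma$ so large that this tends to zero.

Let $\varphi'$ be $(1-3\gamma/\alpha)\varphi$ rounded down to $G_m$. Define $\Phi^\circ$ as in Step 2 of the framework, using the tests $\varphi'_e$.

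By Lemma A.3 and the bound on decoys, whp every $k\times k$ block of $\Phi^\circ$ has sum at most $(\alpha-3\gamma+2\gamma+o(1))k^2$. Given $\xi$, its entries are independent with means at most $\alpha-2\gamma$, because $\varphi$ is $\infty$-feasible. Hoeffding's inequality then shows that whp all row sums are at most $(\alpha-\gamma)(n-1)$. Since $\alpha_n\to\alpha$, we conclude that $\Phi^\circ\in\mathcal K$ whp.

It remains to approximate $\varphi'$ by a rule. Equip $[0,1]^2\times\mathcal X$ with the finite measure $du\,dv\,(\lambda+P_{uv}+\delta_*)(dx)$, where $\delta_*$ is the unit mass at $*$. The averages of $\varphi'$ over the dyadic cells of level $d$ are symmetric, and converge to $\varphi'$ in $L^1$ as $d\to\infty$ by martingale convergence.

Round these averages to the nearest point of $G_m$, and then cap the value at each $y$ by the value at $*$. Both operations preserve $L^1$ convergence, since $\varphi'$ is a $G_m$-valued profile. Let $\theta\in\Theta$ use the resulting table, with $z_i$ the cell containing $\xi_i$. Then
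$$\mathbb E\|\Phi^\theta-\Phi^\circ\|_1=o(N),\qquad \mathbb E\,\frac1N\sum_e(1-\lambda t_e^\theta)\to\operatorname{len}(\varphi').$$

The first relation gives $\mathbb ED(\Phi^\theta)=o(N)$. As $m$ is fixed, Theorem 3.1(b) yields
$$\limsup_n\mathbb E\lambda(C)\le\operatorname{len}(\varphi')+1/m\le\operatorname{len}(\varphi)+3\gamma/\alpha+2\gamma .$$
Let $\gamma\to0$ and minimize over $\varphi$. ∎

### B.3 Proof of Theorem 3.3

*Running time.* There are polynomially many rules, and each needs at most $m+2$ evaluations of $\Pi$. Each evaluation is a convex program in $(H,F)$. Its feasible set lies in the unit cube, contains a ball of constant radius around $H_e=F_e=\alpha_n/2$, and admits separation by an eigenvalue computation. The ellipsoid method finds a feasible point within $1$ of the optimum in polynomial time.

Sampling probabilities can be rounded down to polynomially many digits, with the leftover probability assigned to the output $[0,1]$. This preserves validity and changes the length by $o(1)$.

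*Validity.* For $H\in\mathcal K$,
$$H(I,J)\le\alpha_n\,\#\{(i,j)\in I\times J:i\ne j\}+3\sqrt{n|I||J|}.$$
The expectation of the right side is at most $\alpha_nn(n-1)\lambda(S)\lambda(T)+3n^{3/2}\sqrt{\lambda(S)\lambda(T)}$. Insert this into (6) and use $\sqrt{\lambda(S)\lambda(T)}\ge\delta$.

*Length.* Fix a power of two $m>4/\alpha$ and a cell $b$. Put $p^b_e=P_e(b)$ and $Z=Y^b-p^b$. By (F1), $\|Z\|_{\rm op}\le3\sqrt n\log n$ whp.

Let $r_n=\lceil n^{1/3}\rceil$, let $\hat Y$ be the rank-$r_n$ truncation of $Y^b$, and let $B$ be any matrix of rank at most $r_n$. Expanding $\|Y^b-\hat Y\|_F^2\le\|Y^b-B\|_F^2$ gives
$$\|\hat Y-p^b\|_F^2-\|B-p^b\|_F^2\le2\langle Z,\hat Y-B\rangle\le2\sqrt{2r_n}\,\|Z\|_{\rm op}\big(\|\hat Y-p^b\|_F+\|B-p^b\|_F\big).$$
Thus $\|\hat Y-p^b\|_F\le\|B-p^b\|_F+O(n^{2/3}\log n)$ whp.

Take $B$ to be a step-function approximation of $(u,v)\mapsto P_{uv}(b)$, evaluated at the sample. It has bounded rank, and step functions are dense in $L^2$. Clipping only reduces the error. Hence $\|\hat p^{\,b}-p^b\|_F=o_{\mathbb P}(n)$.

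Call $e$ *good* if $e\notin\mathcal T$ and $\sum_b|\hat p^{\,b}_e-p^b_e|\le1/m$. All but $o_{\mathbb P}(N)$ pairs are good. Let $\Phi$ be the array of rule $m$, and let $\Phi^\circ$ equal $\Phi$ on good pairs and $0$ elsewhere.

Given $\xi$, $\mathcal T$ and the training entries, the entries of $\Phi^\circ$ are independent. Their means are at most $(\alpha-2/m)+1/m$, where the last term accounts for decoys. Take $F$ to be the matrix of these means. Since $\alpha_n\to\alpha$, (F1) and Hoeffding's inequality give $\Phi^\circ\in\mathcal K$ whp. Therefore $\mathbb ED(\Phi)=o(N)$.

Let $\ell^{(m)}(\nu)$ be the least value of $1-\lambda t$ over tests that are constant on cells and satisfy $\nu t\le\alpha-4/m$. On good pairs, $1-\lambda t_e\le\ell^{(m)}(P_e)+1/m$. By Theorem 3.1(b),
$$\limsup_n\mathbb E\lambda(C)\le\iint\ell^{(m)}(P_{uv})\,du\,dv+2/m .$$

Finally, let $\varphi$ be $\infty$-feasible. Shrink $\varphi_{uv}$ by a factor slightly below one and approximate it by dyadic step tests in $L^1(\lambda+P_{uv})$. This shows that $\limsup_m\ell^{(m)}(P_{uv})\le1-\lambda\varphi_{uv}$ almost everywhere. The reverse Fatou lemma completes the proof. ∎

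## C Proofs of the lower bounds

### C.1 The limiting profile and a planting lemma

Fix $P$ and a sequence of $\delta_n$-valid methods with $\delta_n\to0$. Composing each method with a random relabelling, we may take the query to be $(1,2)$ in the exchangeable models below. Define
$$\varphi^n_{uv}(y)=\mathbb P_P(y\notin C\mid\xi_1=u,\xi_2=v).$$
This function is symmetric in $(u,v)$.

Let $\omega$ be the measure $du\,dv\,(\lambda+P_{uv})(dy)$ restricted to $[0,1]^3$. Pass to a subsequence along which the expected length tends to its lower limit and $\varphi^n\to\tilde\varphi$ weak-* in $L^\infty(\omega)$. Choose a symmetric $[0,1]$-valued version of $\tilde\varphi$, and set
$$\varphi_{uv}(*)=\operatorname*{ess\,sup}_{y\sim\lambda}\tilde\varphi_{uv}(y),\qquad\varphi_{uv}(y)=\min\{\tilde\varphi_{uv}(y),\varphi_{uv}(*)\}.$$
Then $\varphi$ is a profile with $\operatorname{len}(\varphi)=\liminf_n\mathbb E_P\lambda(C)$.

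To prove a lower bound of $L_c$ with $c>0$, it suffices to show that $\varphi$ is $c$-feasible. To prove a lower bound of $L_0$, it suffices to show that
$$P_{uv}\{\varphi_{uv}>\alpha\}=0\quad\text{for almost every }(u,v).\tag{7}$$
Indeed, (7) forces $\varphi_{uv}(y)\le\alpha$ on a set of $y$ of measure at least $\sigma(P_{uv})$.

Take $\mu$ with bounded density, a symmetric kernel $Q$ with $Q_{uv}\ll P_{uv}$, sets $S,T$ with $\mu(S),\mu(T)\ge c'>0$, and $\gamma>0$. For large $n$, define the *planted model* as follows.

- Draw $\xi_i\overset{\rm iid}\sim\lambda$. Independently mark node $i$ as *special* with probability $q_i=(\delta_n/c')\frac{d\mu}{d\lambda}(\xi_i)$.
- Draw $X_e\sim Q_e$ if both endpoints of $e$ are special, and $X_e\sim P_e$ otherwise.
- If $X_e\ne*$, put $A_e=X_e$. If $X_e=*$, mask the entry and draw $A_e$ uniformly from $\{y:\tilde\varphi_e(y)\ge\varphi_e(*)-\gamma\}$, which has positive measure.

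Let $\mathbb P_1$ be the law of $(\xi,A_{12},(X_e)_{e\ne\{1,2\}})$ given that nodes $1$ and $2$ are special, $\xi_1\in S$ and $\xi_2\in T$. Let $\mathbb P_0$ give $(\xi,A_{12})$ the same law, but draw every other entry independently from $P_e$.

**Lemma C.1.** If $\mathbb P_1(A_{12}\notin C)-\mathbb P_0(A_{12}\notin C)\to0$ for every $\gamma>0$, then (2) holds for this choice of $\mu,Q,S,T$.

*Proof.* A latent position together with its mark lives on an atomless standard probability space. The planted model therefore satisfies Assumption 1. The special nodes with positions in $S$ form a group of probability $\mu(S)\delta_n/c'\ge\delta_n$, and likewise for $T$. Validity gives $\mathbb P_1(A_{12}\notin C)\le\alpha$.

Under $\mathbb P_0$, the set $C$ and the entry $A_{12}$ are independent given $(\xi_1,\xi_2)$. Hence $\mathbb P_0(A_{12}\notin C)=\mathbb E_0\varphi^n_{\xi_1\xi_2}(A_{12})$. The law of $(\xi_1,\xi_2,A_{12})$ does not depend on $n$ and is absolutely continuous with respect to $\omega$. Weak-* convergence gives
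$$\alpha\ge\mathbb E_0\tilde\varphi_{\xi_1\xi_2}(A_{12})\ge\frac1{\mu(S)\mu(T)}\iint_{S\times T}Q_{uv}\varphi_{uv}\,d\mu\,d\mu-\gamma .$$
Let $\gamma\to0$. ∎

### C.2 Proof of Theorem 3.4

**The case $c=\infty$.** Take $\mu=\lambda$, $Q=P$, intervals $S,T$, and $c'=\min\{\lambda(S),\lambda(T)\}$. Then $\mathbb P_1=\mathbb P_0$. Lemma C.1 and Lebesgue differentiation show that $\varphi$ is $\infty$-feasible.

**The case $0<c<\infty$.** Let $(\mu,Q)$ be invisible, let $\mu(S),\mu(T)\ge c$, and take $c'=c$. It suffices to prove (2) for $(1-\varepsilon)Q+\varepsilon P$, for each $\varepsilon\in(0,1)$. By convexity of KL, we may thus assume that (1) holds with right side $(1-\varepsilon)\mu(R)$. We show that $\mathrm{TV}(\mathbb P_1,\mathbb P_0)\to0$.

Let $B\ge1$ bound $|\log dQ/dP|$. Put $h(u,v)=\mathrm{KL}(Q_{uv}\|P_{uv})$ and $|\mu|=\mu([0,1])$. Let $\Sigma$ be the set of special nodes among $3,\dots,n$. For $R\subseteq\{3,\dots,n\}$, define
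$$W_R=\prod_{e\subseteq R\cup\{1,2\},\ e\ne\{1,2\}}\frac{dQ_e}{dP_e}(X_e).$$
Let $\mathcal G_\Sigma$ be the event that $W_R\le n^{(1-\varepsilon/2)|R|}$ for every $R\subseteq\Sigma$.

*Step 1: $\mathcal G_\Sigma$ holds whp under the planted law.* We have $|\Sigma|/\log n\to|\mu|$ in probability. Given $\Sigma$, the positions of its members are i.i.d. from $\mu/|\mu|$.

Pairs meeting $\{1,2\}$ contribute at most $2B|\Sigma|$ to $\log W_R$. Each other pair contributes an independent bounded variable with conditional mean $h_e$. Hoeffding's inequality and a union bound over the $2^{|\Sigma|}$ subsets give, uniformly in $R\subseteq\Sigma$,
$$\log W_R\le\sum_{e\subseteq R}h_e+o_{\mathbb P}(\log^2n).$$

By (F2), each $R\subseteq\Sigma$ has a measurable counterpart $R'\subseteq[0,1]$ with $\mu(R')/|\mu|=|R|/|\Sigma|$ such that, again uniformly,
$$\sum_{e\subseteq R}h_e\le\frac{|\Sigma|^2}{2|\mu|^2}\iint_{R'\times R'}h\,d\mu\,d\mu+o_{\mathbb P}(\log^2n)\le(1-\varepsilon)|R|\log n+o_{\mathbb P}(\log^2n).$$
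This proves the required bound whp for all $R$ with $|R|\ge(\log n)/(4B)$. For smaller $R$ and large $n$, we have deterministically
$$\log W_R\le B|R|(|R|/2+2)\le\tfrac12|R|\log n .$$

*Step 2: the second moment.* Let $\mathbb E_\Sigma$ average over $\Sigma$ given $\xi$. The likelihood ratio $d\mathbb P_1/d\mathbb P_0$ is $W=\mathbb E_\Sigma W_\Sigma$. Put $\widetilde W=\mathbb E_\Sigma[W_\Sigma\mathbf 1_{\mathcal G_\Sigma}]\le W$. By Step 1, $\mathbb E_0\widetilde W\to1$.

Take two conditionally independent copies $\Sigma,\Sigma'$ and put $R=\Sigma\cap\Sigma'$. On $\mathcal G_\Sigma$,
$$W_\Sigma W_{\Sigma'}\le n^{(1-\varepsilon/2)|R|}\cdot\frac{W_\Sigma W_{\Sigma'}}{W_R}.$$
The fraction is a product of likelihood ratios over distinct pairs, so its conditional mean under $\mathbb P_0$ is one. Since $\max_iq_i=O(\log n/n)$,
$$\mathbb E_0\widetilde W^2\le\mathbb E\prod_{i\ge3}\big(1+q_i^2n^{1-\varepsilon/2}\big)\le\exp\{O(n^{-\varepsilon/2}\log^2n)\}\to1 .$$

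Thus $\widetilde W\to1$ in $L^2(\mathbb P_0)$. Also $\mathbb E_0(W-\widetilde W)\to0$, so $\mathbb E_0|W-1|\to0$. By Lemma C.1, $\varphi$ is $c$-feasible.

**The case $c=0$.** For each $c'>0$, the methods are eventually $(c'\log n/n)$-valid. By the previous case, $\varphi$ is $c'$-feasible. Lemma A.2 now gives $\rho_{uv}(r)\le\alpha$ for all $r$, at almost every $(u,v)$. Conditioning $P_{uv}$ on an event of positive probability costs finite divergence, so (7) follows. ∎

### C.3 Proof of Theorem 3.5

Fix $p\in(0,1)$ and put $E_{uv}=\{x:\varphi_{uv}(x)\ge\alpha+p\}$. Let $Q_{uv}=P_{uv}(\cdot\mid E_{uv})$ if $P_{uv}(E_{uv})\ge p$, and $Q_{uv}=P_{uv}$ otherwise. In both cases $pQ_{uv}\le P_{uv}$.

Take $\mu=\lambda$, intervals $S,T$, and $c'=\min\{\lambda(S),\lambda(T)\}$. Each node is then special with the same probability $q=\delta_n/c'$, and $q\sqrt n\to0$.

We verify the hypothesis of Lemma C.1 below. The lemma and Lebesgue differentiation then give $Q_{uv}\varphi_{uv}\le\alpha$ almost everywhere. Hence $P_{uv}(E_{uv})<p$ almost everywhere. Letting $p\to0$ along a sequence proves (7), and with it the theorem.

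Suppose, then, that for some $\gamma$ the two error probabilities differ by a constant for infinitely many $n$.

*Step 1: a circuit on graphs.* Draw $(\xi,A_{12})$ from its common law under $\mathbb P_0$ and $\mathbb P_1$. For every other pair, draw independently
$$X^1_e\sim Q_e,\qquad X^0_e\sim\frac{P_e-pQ_e}{1-p}.$$
Given a graph $G$ on $[n]$, feed the method $X_e^1$ on edges and $X_e^0$ on non-edges. Accept if $A_{12}\notin C$.

If $G\sim G(n,p)$, this experiment has law $\mathbb P_0$. If we add to $G$ a clique on $\{1,2\}\cup\Sigma$, where $\Sigma$ contains each other node independently with probability $q$, it has law $\mathbb P_1$.

All our draws, including the method's own randomness, are independent of $G$. By averaging, we can fix them without reducing the advantage. The method reads only polynomially many of their digits, which we hard-wire. We obtain a polynomial-size circuit that distinguishes the two graph laws and ignores the edge $\{1,2\}$.

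*Step 2: removing the two known clique vertices.* Let $\mathcal E$ record the edges from nodes $1,2$ to the other nodes. Under either law it consists of $n-2$ i.i.d. pairs of bits. The $\chi^2$ divergence per node is $q^2(p^{-2}-1)$. Since $nq^2\to0$, the two laws of $\mathcal E$ are at vanishing total variation distance. At a cost of $o(1)$ in advantage, we may therefore draw $\mathcal E$ from its planted law in both experiments.

Let $V$ be the common neighborhood of nodes $1$ and $2$, and let $K=|\Sigma|$. Whp $|V|\ge p^2n/2$. By Markov's inequality, whp $K\le(q\sqrt n)^{1/2}\sqrt n=o(\sqrt n)$. Given $\mathcal E$ and $K$, the set $\Sigma$ is a uniform $K$-subset of $V$. The remaining edges outside the clique are independent Bernoulli$(p)$.

Average once more to fix $\mathcal E$ and $K$ within these bounds, together with all edges not contained in $V$. What remains is a polynomial-size circuit that detects a planted $K$-clique in $G(|V|,p)$ with constant advantage, where $K=o(\sqrt{|V|})$. This contradicts Hypothesis PC. ∎

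## D Proof of Proposition 4.1

The laws $P_{uv}$ are translates of $\nu$ modulo one, with $*$ held fixed. Translation preserves $\lambda$, so $\ell_r(P_{uv})=\ell_r(\nu)$. The bound $L_c\ge\ell_{2/c}(\nu)$ follows from Lemma A.2 when $c<\infty$, and from the definition when $c=\infty$.

Conversely, take a test $t$ with $\rho(2/c;\nu,t)\le\alpha$. Let $\varphi_{uv}$ be its translate corresponding to $P_{uv}$. Then $\operatorname{len}(\varphi)=1-\lambda t$, and $\rho_{uv}(r)=\rho(r;\nu,t)$ for all $u,v,r$. This settles $c=\infty$.

For $c<\infty$, let $(\mu,Q)$ be invisible, let $\mu(S),\mu(T)\ge c$, and put $h(u,v)=\mathrm{KL}(Q_{uv}\|P_{uv})$. Pointwise,
$$\mathbf 1_{S\times T}+\mathbf 1_{T\times S}\le\mathbf 1_{(S\cup T)^2}+\mathbf 1_{(S\cap T)^2}.$$
By symmetry of $h$ and (1),
$$\iint_{S\times T}h\,d\mu\,d\mu\le\mu(S\cup T)+\mu(S\cap T)=\mu(S)+\mu(T)\le\frac2c\,\mu(S)\mu(T).$$

So the average of $h$ over $S\times T$ is at most $2/c$. We have $Q_{uv}\varphi_{uv}\le\rho(h(u,v);\nu,t)$, and $\rho$ is concave and nondecreasing. By Jensen's inequality, the average of $Q_{uv}\varphi_{uv}$ over $S\times T$ is at most $\rho(2/c;\nu,t)\le\alpha$. Hence $\varphi$ is $c$-feasible. ∎
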